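# Optimal Competitive Ratios for Online Learning to Rank with Top-k Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner ranks $m$ items in each of $T$ rounds and is scored on the whole list, but sees the relevance of only the first $k$ items. Chaudhuri and Tewari showed that for $k=1$ the normalized measures NDCG, AP and AUC force linear regret. We ask what fraction of the best fixed ranking's score can still be guaranteed. For NDCG with binary relevance and every $k=o(\sqrt m)$, the optimal fraction is
$$(1+o(1))\,\min\left\{\frac{\log(k^2\log m)}{\log m},\ \frac1{\log\min(\log m,\ m/k^2)}\right\},$$
with logarithms to base 2. Thus one judgment per round yields $\log\log m/\log m$, and $m^{0.01}$ judgments are asymptotically as good as $m^{0.49}$. In the same range of $k$, the optimal fraction for AP is $\max(m^{-1/3},k^2/m)$ up to a logarithmic factor. For truncated NDCG it tends to an explicit constant, about $0.22$ at cutoff 10, and for AUC it tends to $1/2$. The algorithms need no stochastic assumption, while the impossibility results already hold for i.i.d. users.

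**Keywords:** Learning to Rank, Online Learning, Partial Monitoring, Competitive Ratio

## 1. Introduction

A ranking system is usually evaluated on an entire list, although its users will rate only a few entries. Chaudhuri and Tewari (2015, 2017) modeled this as a partial monitoring game with *top-$k$ feedback*. They obtained $O(T^{2/3})$ regret for unnormalized measures such as Discounted Cumulative Gain (DCG). For Normalized DCG (NDCG), Average Precision (AP) and Area Under Curve (AUC), they proved that top-1 feedback forces linear regret. Zhang and Tewari (2023) later found the minimax rates in $T$ of the unnormalized measures for every $k$.

The linear lower bounds use three or four items, and they do not say how much is lost on a long list. They are consistent with a learner that always collects 99% of the optimal NDCG. They are also consistent with feedback being useless. We therefore study the *competitive ratio*, the largest $\alpha$ for which a learner can guarantee $\alpha$ times the score of the best fixed ranking, up to $o(T)$.

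**Related work:** Multiplicative benchmarks are standard when the offline problem is computationally hard (Radlinski et al., 2008; Streeter and Golovin, 2008; Kakade et al., 2009). The offline problem for NDCG is solved by sorting average normalized relevances (Ravikumar et al., 2011), so our ratio measures missing information alone. Rustichini (1999) and Lattimore (2022) treat games with linear regret by lowering the benchmark to a value that the feedback can certify. We keep the original benchmark. To our knowledge, competitive ratios have not been studied in the top-$k$ model.

**Our contributions:** We obtain the following ratios for $k=o(\sqrt m)$. The entries for AP are correct within a factor $O(\log m)$, and all others within a factor $1+o(1)$.

| Measure | Range of $k$ | Optimal ratio |
|---|---|---|
| NDCG | $1\le k\le m^{1/(2\log\log m)}$ | $(2\log k+\log\log m)/\log m$ |
| NDCG | $m^{1/(2\log\log m)}\le k\le\sqrt{m/\log m}$ | $1/\log\log m$ |
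| NDCG | $k\ge\sqrt{m/\log m}$ | $1/\log(m/k^2)$ |
| NDCG at a fixed cutoff $n$ | all $k\geq1$ | $1\big/\sum_{j\le n}\frac1{\log(1+j)}$ |
| AP | $1\le k\le m^{1/3}$ | $m^{-1/3}$ |
| AP | $k\ge m^{1/3}$ | $k^2/m$ |
| AUC | all $k\geq1$ | $1/2$ |

We also show that at $k=1$ the algorithm Chaudhuri and Tewari designed for unnormalized measures attains the listed ratios for NDCG, truncated NDCG and AP simultaneously.

**Techniques:** Running one experts algorithm per position is an idea of Radlinski et al. (2008) and Streeter and Golovin (2008). Within a block of positions, our rule is a sequential Thiele rule from approval voting (see Skowron et al., 2017). The use of Chebyshev polynomials with $k$-wise marginals, and the resulting scale $m/k^2$, go back to Linial and Nisan (1990). We reweight moment-matching measures as Wu and Yang (2019) do. The new parts are the charging arguments of Section 2 and the two adversaries of Section 3.

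Section 2 gives the algorithms. Section 3 proves the impossibility results and the main theorem, and Section 4 lists open questions.

## 2. Competitive Ranking with Restricted Feedback: Algorithms

Appendix A contains the proofs omitted from this section.

### 2.1 Notation and Preliminaries

Throughout, $\log=\log_2$, $m\ge2$ and $L=\log(1+m)$. We write $H_N=\sum_{j\le N}1/j$, so that $H_N\le\log(1+N)$.

A ranking $\sigma$ puts item $\sigma(j)$ at position $j$. For a relevance vector $R\in\{0,1\}^m$ and $B\subseteq[m]$, let $R(B)=\sum_{i\in B}R(i)$. The number of relevant items is $s=R([m])$.

An oblivious adversary fixes $R_1,\dots,R_T$. In round $t$ the learner, who knows $T$, outputs a ranking and observes the entries of $R_t$ for its first $k$ items.

**Definition 1:** For a gain $G(\sigma,R)\in[0,1]$, a number $\alpha\in[0,1]$ is *achievable* if some learner has expected total gain at least
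$$\alpha\max_\sigma\sum_{t=1}^TG(\sigma,R_t)-o(T),$$
uniformly over sequences, as $T\to\infty$ with $m,k$ fixed. The supremum of the achievable numbers is $\alpha_G(m,k)$.

### 2.2 Ranking Measures

Let $d_j=1/\log(1+j)$, $Z(s)=\sum_{j\le s}d_j$ and $w_i=R(i)/Z(s)$. Then
$$\mathrm{NDCG}(\sigma,R)=\sum_{j=1}^m d_jw_{\sigma(j)},\qquad \mathrm{NDCG}_n(\sigma,R)=\frac{\sum_{j\le n}d_jR(\sigma(j))}{Z(\min(n,s))},$$
$$\mathrm{AP}(\sigma,R)=\frac1s\sum_{i\le i'}\frac{R(i)R(i')}{\max(\sigma^{-1}(i),\sigma^{-1}(i'))}.$$
We treat AUC as a gain, namely the fraction of (relevant, irrelevant) pairs that are correctly ordered.

A quotient with denominator zero is set to $0$. Giving the measure any other constant value in $[0,1]$ on such vectors changes none of our results. It can only help an algorithm, and our adversaries do not depend on the convention.

We will use three elementary estimates. First, $Z(s)\sim s/\log s$, and splitting the sum at $\sqrt s$ gives
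$$\frac{s}{\log(1+s)}\le Z(s)\le\frac{4s}{\log(1+s)}.\tag{1}$$
Consequently,
$$\sum_{s\le K}\frac1{Z(s)}\le\log^2(1+K).\tag{2}$$
Finally, every discount is at least $1/L$. So for every $\sigma$ and every $R\ne0$,
$$\mathrm{NDCG}(\sigma,R)\ge\frac{s}{L\,Z(s)}\ge\frac1L\max\left\{1,\frac{\log(1+s)}4\right\}.\tag{3}$$
This is a worst-case form of the observation of Wang et al. (2013) that every ranking has high NDCG when many items are relevant.

### 2.3 Polynomial Substitutes for the Normalizers

Top-$k$ feedback allows unbiased estimation of polynomials of degree $k$ in $R$. We therefore replace the normalizers by polynomials that overestimate them.

**Lemma 1.** *For all $k,K\ge1$ there are polynomials $p_{k,K}$ and $q_k$ of degree at most $k-1$ such that*
$$\frac1{Z(s)}\le p_{k,K}(s)\le\frac{8+2K/k^2}{Z(s)}\quad(s\in[K]),\qquad \frac1s\le q_k(s)\le\frac{2+m/k^2}{s}\quad(s\in[m]).$$

The simplest way to use such an overestimate is to optimize it directly.

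**Lemma 2.** *Suppose $G\le F\le DG$, where each $F(\sigma,\cdot)$ is a polynomial of degree at most $k$. Then $\alpha_G(m,k)\ge1/D$.*

For NDCG this gives a ratio of order only $k^2/m$. To do better, we control how often each item is placed low in the list.

### 2.4 General Algorithmic Framework

The algorithm fills the positions from the top. A *rule* consists of a polynomial $p$ of degree at most $k-1$ and a choice of reference sets. At position $j$, an unplaced item $i$ receives a reference set $B\subseteq[m]\setminus\{i\}$, determined by $i$ and $\sigma(1),\dots,\sigma(j-1)$. Its score is
$$g_j(i)=R(i)\,p\big(1+R(B)\big).$$
Items already placed have score $0$. We use two rules.

**Block rule of length $K\le k^2$:** Cut the positions into consecutive blocks of length $K$, and let $B$ be the set of items already placed in the current block. If $K\le k$, let $p$ interpolate $1/Z$ on $[K]$. Otherwise let $p=p_{k,K}$. In both cases $1/Z\le p\le10/Z$ on $[K]$.

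**Global rule:** Take $B=[m]\setminus\{i\}$ and $p=p_{k,m}$. With $D=8+2m/k^2$, this gives $g_j(i)\le Dw_i$.

If $R(i)=1$, then $1+R(B)\le s$. Hence both rules satisfy
$$g_j(i)\ge w_i\,\mathbb 1(\sigma^{-1}(i)\ge j).\tag{4}$$

To estimate a score, expand $p(1+z)=\sum_{l<k}a_l\binom zl$. Draw a uniform subset $B'\subseteq B$ of size $r=\min(k-1,|B|)$, and put
$$Y=R(i)\sum_{l=0}^r a_l\,\frac{\binom{|B|}l}{\binom rl}\binom{R(B')}l.\tag{5}$$
An $l$-subset of $B$ lies in $B'$ with probability $\binom rl/\binom{|B|}l$, so $Y$ is unbiased. Let $V\ge1$ be an upper bound on $|Y|$. It does not depend on $T$.

**Algorithm 1: Position-wise Ranking with Top-$k$ Feedback**

Set $\gamma=T^{-1/3}$ and $W_j(i)=1$ for all $i,j\in[m]$. In each round $t$:

1. For $j=1,\dots,m$, independently draw an item $c_j$ with probability proportional to $W_j$. Set $\sigma_t(j)=c_j$ if $c_j$ is unplaced. Otherwise use the first unplaced item.
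2. With probability $1-\gamma$, output $\sigma_t$ and end the round.
3. Otherwise draw $(j,i)$ uniformly from $[m]^2$. If $\sigma_t^{-1}(i)<j$, output $\sigma_t$ and end the round.
4. Draw $B'$ from the reference set of $(j,i)$ under $\sigma_t$. Output a ranking that begins with $i$ and $B'$, compute $Y$ by (5), and multiply $W_j(i)$ by $\exp(\gamma Y/V)$.

Once the coefficients in (5) are tabulated, a round takes $O(m^2)$ arithmetic operations.

For the analysis, let $\tau$ be uniform on $[T]$ and write $(\sigma,R)=(\sigma_\tau,R_\tau)$. Expectations are over $\tau$ and the algorithm's randomness.

**Lemma 3.** *Let $\epsilon=V(1+m^2\ln m)T^{-1/3}$. For all $i$ and $j$,*
$$\mathbb E\,g_j(i)\le\mathbb E\,g_j(\sigma(j))+\epsilon.$$

Number the items so that the identity is the best fixed ranking. Put $\mathrm{OPT}=\mathbb E\,G(\mathrm{id},R)$ and $\mathrm{ALG}=\mathbb E\,G(\sigma,R)$. Exploration costs at most $\gamma T$. Therefore an inequality $\mathrm{OPT}\le\lambda\,\mathrm{ALG}+m\epsilon$ with $\lambda\ge1$ shows that $1/\lambda$ is achievable, with additive term $O(T^{2/3})$.

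### 2.5 Ratio Bounds for NDCG

**Theorem 4.**

*(a) As $m\to\infty$, uniformly in $k$ and $K\le k^2$, the block rule achieves the NDCG ratio*
$$(1-o(1))\min\left\{\frac{\log(KL)}L,\ \frac1{\log L}\right\}.$$

*(b) The global rule achieves the NDCG ratio $\Omega(1/\log D)$. As $D\to\infty$, it achieves $(1-o(1))/\log D$.*

*Proof.* Let
$$u_i(J)=\mathbb E\big[w_i\,\mathbb 1(\sigma^{-1}(i)\ge J)\big]$$
be the weight that item $i$ carries while at position $J$ or below. By (4) and Lemma 3,
$$u_i(J)\le\mathbb E\,g_j(\sigma(j))+\epsilon\qquad\text{for all }j\le J\le m.\tag{6}$$

Fix $\delta\in(0,1)$, and let $C_\delta$ denote constants depending only on $\delta$. For a parameter $\Lambda\ge2$, put $\lambda=\Lambda/(1-\delta)$. Give item $i$ the deadline $J_i=\lfloor(1+i)^\lambda\rfloor$.

If $j<J_i$, then $1+j\le(1+i)^\lambda$, and so $d_i\le\lambda d_j$. Since $\mathrm{OPT}=\sum_id_i\,\mathbb Ew_i$ and $d_i\le1$,
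$$\mathrm{OPT}\le\lambda\,\mathrm{ALG}+\sum_{i:J_i\le m}u_i(J_i).\tag{7}$$
Also $J_i\ge(1+i)^\lambda/2$, which gives
$$\sum_{i\ge1}J_i^{\delta-1}\le2\sum_{i\ge1}(1+i)^{-\Lambda}\le6\cdot2^{-\Lambda}.\tag{8}$$

**Global rule.** Multiply (6) by $d_j$ and sum over $j\le J$. Using $g_j(\sigma(j))\le Dw_{\sigma(j)}$ and (1), we get
$$u_i(J)\le\frac D{Z(J)}\mathrm{ALG}+\epsilon\le C_\delta DJ^{\delta-1}\mathrm{ALG}+\epsilon.$$
Take $\Lambda=\log D$. Then (7) and (8) give
$$\mathrm{OPT}\le\left(\frac{\log D}{1-\delta}+C_\delta\right)\mathrm{ALG}+m\epsilon.$$
Since $\delta$ is arbitrary, (b) follows.

**Block rule.** Let $S_J=J^{-1}\sum_{j\le J}g_j(\sigma(j))$. Averaging (6) over $j\le J$ gives
$$u_i(J)\le\mathbb ES_J+\epsilon.\tag{9}$$
The $l$-th relevant item of a block has score $p(l)\le10/Z(l)$. Apply (2) to the single block when $J\le K$, and to at most $2J/K$ blocks when $J>K$. This gives the second of the bounds
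$$S_J\le\frac{10s}J,\qquad S_J\le\frac{10\log^2(1+J)}J+\frac{20\log^2(1+K)}K.$$

If $1\le s\le J^\delta$, use the first bound and $\mathrm{NDCG}\ge1/L$. If $s>J^\delta$, use the second bound and both parts of (3), noting that $\log(1+s)\ge\delta\log(1+J)$. In either case, and trivially when $s=0$,
$$S_J\le C_\delta\left(LJ^{\delta-1}+\frac{L\log^2(1+K)}{K\log(1+J)}\right)\mathrm{NDCG}(\sigma,R).\tag{10}$$

Assume $L\ge4$ and take $\Lambda=\max\{L/\log(KL),\ \log L\}$. We sum the two terms in parentheses over the deadlines $J_i\le m$. By (8), the first terms sum to at most $6$.

For the second terms, $1+J_i>(1+i)^\lambda$ has two consequences:

- Each deadline satisfies $L/\log(1+J_i)\le L/\Lambda\le\log(KL)$.
- If $J_i\le m$, then $1+i<2^{L/\lambda}\le(KL)^{1-\delta}$.

The second terms therefore sum to at most
$$\frac{(KL)^{1-\delta}\log^3(KL)}K\le\Lambda\,\frac{\log^4(KL)}{(KL)^\delta}.$$
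Substituting in (7),
$$\mathrm{OPT}\le\Lambda\left(\frac1{1-\delta}+\frac{C_\delta}\Lambda+C_\delta\frac{\log^4(KL)}{(KL)^\delta}\right)\mathrm{ALG}+m\epsilon.$$
Both $\Lambda$ and $KL$ tend to infinity with $m$, uniformly in $K$. Since $\delta$ is arbitrary, (a) follows. ∎

**Discussion:** The best ratio comes from $K=k^2$, for which $V$ can be very large. With $K=k$ we may take $V=1$. The additive term is then $O(m^3T^{2/3}\log m)$, and the ratio in (a) is smaller by a factor of at most 2.

### 2.6 Ratio Bounds for AP, Truncated NDCG and AUC

**Theorem 5.** *For $1\le k\le\sqrt m$,*
$$\alpha_{\mathrm{AP}}(m,k)\ge\tfrac18\max\{m^{-1/3},k^2/m\},\qquad\alpha_{\mathrm{NDCG}_n}(m,k)\ge\frac1{Z(n)},\qquad\alpha_{\mathrm{AUC}}(m,k)\ge\tfrac12.$$

*Proof.* A uniformly random ranking gives the bound for AUC. For $\mathrm{NDCG}_n$, apply Lemma 2 to the linear function $F=\sum_{j\le n}d_jR(\sigma(j))$.

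For AP with $k\ge2$, replace $1/s$ by $q_{k-1}(s)$ in the definition. The result has degree at most $k$, so Lemma 2 gives the ratio $1/(2+m/(k-1)^2)\ge k^2/(6m)$.

It remains to achieve $m^{-1/3}/8$ with top-1 feedback. Use the block rule with $K=1$, under which an unplaced item has score $R(i)$. Let $s_J$ be the number of relevant items in the first $J$ positions of $\sigma$. Averaging Lemma 3 over $j\le J$ gives
$$\mathbb E\big[R(i)\,\mathbb 1(\sigma^{-1}(i)\ge J)\big]\le\frac{\mathbb Es_J}J+\epsilon.\tag{11}$$

Suppose $s\ge1$. The $l$-th relevant item in the first $J$ positions contributes at least $l/(sJ)$ to AP. Hence $\mathrm{AP}\ge s_J^2/(2sJ)$, and the case $J=m$ gives $\mathrm{AP}\ge s/(2m)$. Multiplying these two bounds eliminates $s$:
$$\frac{s_J}J\le2\sqrt{m/J}\;\mathrm{AP}(\sigma,R).\tag{12}$$

Let $N=\lceil m^{1/3}\rceil$, and call item $i$ *late* if $\sigma^{-1}(i)>Ni$. In the sum defining $\mathrm{AP}(\mathrm{id},R)$, the pairs with no late item contribute at most $N\,\mathrm{AP}(\sigma,R)$. A relevant item $i$ belongs to $s$ relevant pairs, and each contributes at most $1/(si)$. By (11) and (12) with $J=Ni$,
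$$\mathrm{OPT}\le\Big(N+2\sqrt{m/N}\sum_{i\ge1}i^{-3/2}\Big)\mathrm{ALG}+m\epsilon\le8m^{1/3}\mathrm{ALG}+m\epsilon.\qquad∎$$

For $K=1$, inequality (11) implies (9). So (11) is the only property of the algorithm that the top-1 guarantees for NDCG and AP require.

**Proposition 6.** *At $k=1$, the blocked Follow The Perturbed Leader algorithm of Chaudhuri and Tewari (2017), with its tuning for Precision@$n$, satisfies (11) with $\epsilon=O(T^{-1/3})$. It simultaneously achieves the ratios $(1-o(1))\log\log m/\log m$ for NDCG, $m^{-1/3}/8$ for AP, and $1/Z(n)$ for every $\mathrm{NDCG}_n$.*

## 3. Competitive Ranking with Restricted Feedback: Impossibility Results

Lemma 8 is proved in Appendix B.

### 3.1 Indistinguishable Adversaries

**Definition 2:** A finite family $(P_h)$ of nonzero, finite, nonnegative measures on $\{0,1\}^m$ is *$k$-indistinguishable* if $\int\prod_{i\in S}R(i)\,dP_h$ does not depend on $h$ whenever $0\le|S|\le k$. We write $\bar P$ for the average of the family.

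The next lemma is the usual indistinguishability argument (Piccolboni and Schindelhauer, 2001), stated for ratios.

**Lemma 7.** *For a $k$-indistinguishable family,*
$$\alpha_G(m,k)\le\frac{\max_\sigma\int G(\sigma,R)\,d\bar P}{\min_h\max_\sigma\int G(\sigma,R)\,dP_h}.$$

*Proof.* The measures have equal mass, so we may normalize them. By inclusion–exclusion, any $k$ coordinates have the same joint law under every $P_h$.

Draw $h$ uniformly, and then draw $R_1,\dots,R_T$ independently from $P_h$. By induction on $t$, the law of the learner's history does not depend on $h$. Its ranking in round $t$ is therefore independent of $(h,R_t)$, and its expected gain is at most the numerator. The best ranking in hindsight has expected total gain at least $T$ times the denominator. ∎

Both of our families come from one extrapolation formula. We write $\|\mu\|$ for the total mass of $|\mu|$, and $\mu^\pm$ for the positive and negative parts of $\mu$.

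**Lemma 8.** *Let $b=1/(4k^2)$ and $0\le a<b$. There is a finitely supported signed measure $\mu_a$ on $[b,1]$ with $\|\mu_a\|\le2$ and $\int y^r\,d\mu_a=a^r$ for $0\le r\le k$, where $0^0=1$.*

### 3.2 Hiding a Group of Items

In the first family, most users want a single item from a hidden group. A much smaller population, whose size does not depend on the size of the group, conceals all of these items at once.

**Theorem 9.** *As $m\to\infty$, uniformly in $k$,*
$$\alpha_{\mathrm{NDCG}}(m,k)\le(1+o(1))\frac{\log(k^2L)}L,\qquad\alpha_{\mathrm{AUC}}(m,k)\le\frac12+O\!\left(\frac k{\sqrt m}\right).$$

*Proof.* **Construction.** Let $d\xi=y^{-1}d\mu_0$. Then $\|\xi\|\le8k^2$, and $\int y^r\,d\xi=\mathbb 1(r=1)$ for $1\le r\le k$.

Given $M\le m$, choose $N=\lfloor m/M\rfloor$ disjoint groups $A_1,\dots,A_N$ of $M$ items each. Leftover items are never relevant. For $h\in[N]$, the measure $P_h$ is the sum of two parts.

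- *Singletons.* For each $i\in A_h$, put mass $1/2$ on the vector in which only $i$ is relevant.
- *Mask.* Choose $y$ with mass $|\xi|(\{y\})$. Group $h$ is active exactly when $\xi(\{y\})<0$. Every other group is active independently with probability $1/2$. Items of active groups are relevant independently with probability $y$, and all other items are irrelevant.

**Indistinguishability.** The total mass is $M/2+\|\xi\|$ for every $h$. Let $S$ consist of $r\in[k]$ grouped items and meet $c$ groups. If $S$ misses $A_h$, its moment is $2^{-c}\int y^r\,d|\xi|$. If $S$ meets $A_h$, the mask contributes
$$2^{-(c-1)}\int y^r\,d\xi^-=2^{-c}\int y^r\,d|\xi|-2^{-c}\,\mathbb 1(r=1).$$
When $r=1$ we have $c=1$, and the singletons supply the missing $1/2$. When $r\geq2$ they contribute nothing. So the family is $k$-indistinguishable. By symmetry, the mass at $R=0$ is the same for every $h$, and we delete it.

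**NDCG.** Under $\bar P$, the singleton mass $M/2$ is spread evenly over $NM\ge m/2$ items. Every ranking therefore has value at most
$$\frac M2\cdot\frac{Z(NM)}{NM}+8k^2.$$
Under $P_h$, ranking $A_h$ first has value at least $Z(M)/2$. Lemma 7 and (1) give
$$\alpha_{\mathrm{NDCG}}(m,k)\le\log(1+M)\left(\frac{1+o(1)}L+\frac{16k^2}M\right).$$
Take $M=\lceil k^2L\log L\rceil$. If this exceeds $m$, then $\log(k^2L)/L\ge1-o(1)$ and the claim is trivial.

**AUC.** A singleton at position $j$ has gain $(m-j)/(m-1)$. Since $NM>m-M$, its average over the grouped items is at most $1/2+M/(2m)$ under any ranking. When $A_h$ is ranked first, its average over $A_h$ is at least $1-M/(2m)$. Hence
$$\alpha_{\mathrm{AUC}}(m,k)\le\frac{1/2+M/(2m)+16k^2/M}{1-M/(2m)}.$$
Take $M=\lceil k\sqrt m\rceil$ if $k\le\sqrt m$. For larger $k$ the claim is trivial. ∎

### 3.3 Hiding Items among Decoys

In the second family, several candidates are relevant equally often. A hidden candidate is usually the only relevant item, whereas a decoy is usually accompanied by many others.

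**Theorem 10.** *Let $1\le k\le\sqrt m$ and $U=\min(L,m/k^2)$.*

*(a) As $U\to\infty$, $\ \alpha_{\mathrm{NDCG}}(m,k)\le(1+o(1))/\log U$.*

*(b) $\alpha_{\mathrm{NDCG}_n}(m,k)\le1/Z(n)+O\big(n(k^2/m)^{1/3}\big)$.*

*(c) $\alpha_{\mathrm{AP}}(m,k)=O\big((L^2/m)^{1/3}+(k^2/m)\log(2m/k^2)\big)$.*

*Proof.* **Construction.** Choose $0<x\le m/(16k^2)$, and put $a=x/m$ and $d\zeta=(a/y)\,d\mu_a$. Then
$$\int y^r\,d\zeta=a^r\quad(1\le r\le k),\qquad\|\zeta\|\le8ak^2\le\tfrac12,\qquad\int y\,d|\zeta|\le2a.$$
Define the probability measures
$$\nu_0=\frac{(1-\zeta([0,1]))\,\delta_0+\zeta^+}{1+\|\zeta^-\|},\qquad\nu_1=\frac{\delta_a+\zeta^-}{1+\|\zeta^-\|}.$$
Their first $k$ moments agree, and their common mean is at most $2a$. Both are supported on $[a,1]$, except that $\nu_0$ has an atom at $0$ of mass
$$\theta\ge1-8xk^2/m\ge\tfrac12.$$

Choose $N\le m/2$ *candidates*, and call the other $m'=m-N$ items *fillers*. The index $h$ ranges over the $n$-subsets of the candidates, with $n=1$ in (a) and (c).

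The measure $P_h$ is a sum of $N$ probability measures, one for each candidate $c$. In the one for $c$, item $c$ is the only relevant candidate. A parameter $y$ is drawn from $\nu_0$ if $c\in h$, and from $\nu_1$ otherwise. The fillers are then relevant independently with probability $y$.

**Indistinguishability.** Let $|S|\le k$. The moment of $S$ is $0$ if it contains two or more candidates, $\int y^{|S|-1}d\nu_1$ if it contains one, and $N\int y^{|S|}d\nu_1$ if it contains none. None of these depends on $h$.

**The averaged measure.** Under $\bar P$, each candidate again has a component of mass one. Within a component, let $X$ be the number of relevant fillers. Given $X$, these form a uniformly random subset of the fillers. Moreover,
$$\Pr(y=0)\le\frac nN,\qquad\mathbb EX\le2x,\qquad\mathbb E\Big[\frac1{1+X}\,\Big|\,y\Big]\le\frac1{(m'+1)y}\le\frac2x\quad\text{for }y\ge a.\tag{13}$$

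**(a)** The function $v\mapsto v\log(1+1/v)$ is increasing and concave. By (1), (13) and Jensen's inequality,
$$\mathbb E\Big[\frac1{Z(1+X)}\,\Big|\,y\Big]\le\frac2x\log\Big(1+\frac x2\Big)\quad\text{for }y\ge a.$$
In any ranking, the candidates' discounts sum to at most $Z(N)$. The fillers' average discount is at most $Z(m)/m'\le8/L$, and $X/Z(1+X)\le\log(2+X)$. So every ranking has value under $\bar P$ at most
$$Z(N)\left(\frac1N+\frac2x\log\Big(1+\frac x2\Big)\right)+\frac{8N}L\log(2+2x).$$

Take $x=U/\log U$ and $N=\lfloor U/\log^3U\rfloor$. The first term is $(1+o(1))/\log U$, and the second is $O(1/\log^2U)$. Under $P_h$, ranking the hidden candidate first has value at least $\theta=1-o(1)$. Now apply Lemma 7.

**(b)** Under $P_h$, ranking $h$ first has value at least $\theta Z(n)$.

Under $\bar P$, Markov's inequality and (13) give $\Pr(1+X<n)\le n/N+2n/x$. A candidate at position $j\le n$ thus contributes at most $d_j(1/Z(n)+n/N+2n/x)$. A filler there contributes at most $2d_jNx/m$. By Lemma 7,
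$$\alpha_{\mathrm{NDCG}_n}(m,k)\le\frac1\theta\left(\frac1{Z(n)}+\frac nN+\frac{2n}x+\frac{2Nx}m\right).$$
Take $N=x=\lceil(m/k^2)^{1/3}\rceil$. This choice is admissible unless $N<n$ or $m/k^2$ is below an absolute constant. In those cases the claim is trivial.

**(c)** Fix a ranking and a component of $\bar P$, and condition on $X$. Split the sum defining AP according to the type of pair.

- The candidate $c$ paired with itself contributes $1/((1+X)\,\sigma^{-1}(c))$.
- Fillers paired with themselves or with $c$ contribute, in expectation, at most $\frac{2X}{1+X}\cdot\frac{H_m}{m'}\le4L/m$.
- Two distinct fillers are both relevant with probability at most $(X/m')^2$. Over all such pairs, the reciprocals of the later position sum to at most $m'$. These pairs contribute at most $X/m'\le2X/m$ in expectation.

Summing over components and using (13), every ranking has value at most
$$H_N\left(\frac1N+\frac2x\right)+\frac{4N(L+x)}m.$$
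Under $P_h$ the optimum is at least $\theta\ge1/2$. Take $N=x=\lfloor\min\{(mL)^{1/3},\ m/(16k^2)\}\rfloor$ and apply Lemma 7. If this integer is zero, the claim is trivial. ∎

### 3.4 Optimal Competitive Ratios

**Theorem 11.** *As $m/k^2\to\infty$, with $k\ge1$ and $n$ fixed,*
$$\alpha_{\mathrm{NDCG}}(m,k)=(1+o(1))\min\left\{\frac{\log(k^2\log m)}{\log m},\ \frac1{\log\min(\log m,\ m/k^2)}\right\},$$
$$\alpha_{\mathrm{NDCG}_n}(m,k)\to\frac1{Z(n)},\qquad\alpha_{\mathrm{AUC}}(m,k)\to\frac12.$$
*If $m/k^2$ is bounded, then $\alpha_{\mathrm{NDCG}}(m,k)=\Theta(1)$. Finally, there is an absolute constant $C$ such that, for $1\le k\le\sqrt m$,*
$$\tfrac18\max\{m^{-1/3},k^2/m\}\le\alpha_{\mathrm{AP}}(m,k)\le C\log m\cdot\max\{m^{-1/3},k^2/m\}.$$

*Proof.* The upper bounds are Theorems 9 and 10. For the lower bounds on NDCG, use Theorem 4(b) if $m/k^2$ is bounded or smaller than $L$. Otherwise use Theorem 4(a) with $K=k^2$. The other lower bounds are Theorem 5. ∎

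**Discussion:** With no feedback, a single hidden relevant item limits the ratio to $Z(m)/m\sim1/\log m$ for NDCG, and to $H_m/m$ for AP. The first judgment therefore improves NDCG by a factor $\log\log m$, and AP by a factor of about $m^{2/3}$. For truncated NDCG, one judgment already gives everything that $o(\sqrt m)$ judgments can give. A constant fraction of the optimal NDCG or AP is achievable exactly when $k=\Omega(\sqrt m)$.

The upper bounds use only the equality of $k$-wise marginals. They remain true if the learner may have any $k$ items judged, or is told all $k$-wise marginals in advance.

With relevance grades in $\{0,\dots,\ell\}$, replacing each positive grade by $1$ changes NDCG by a factor of at most $2^\ell-1$. For fixed $\ell$, the formula for NDCG therefore remains correct up to constant factors.

## 4. Conclusion and Future Directions

Chaudhuri and Tewari's three normalized measures all have linear regret under top-1 feedback, but their competitive ratios are very different. For $k=o(\sqrt m)$ we found these ratios asymptotically for NDCG, truncated NDCG and AUC, and within a logarithmic factor for AP. Several questions remain.

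- What is the exact logarithmic factor for AP? Our learner for $k>m^{1/3}$ also enumerates all rankings, and an efficient one is desirable.
- Can the sharp NDCG ratio be attained for every $k=o(\sqrt m)$ with an additive term $\mathrm{poly}(m)\,T^{2/3}$? For $k\le\sqrt{m/\log m}$, blocks of length $k$ come within a factor $2+o(1)$ of it.
- What are the limiting ratios when $k/\sqrt m$ tends to a positive constant?

## Appendix A.

Let $Q_k$ be the Chebyshev polynomial of degree $k$. It satisfies $|Q_k|\le1$ on $[-1,1]$, $Q_k(\cosh z)=\cosh kz$, and $Q_k(1+z)\ge1+k^2z$ for $z\ge0$.

**Proof of Lemma 1:** Put $\rho(s)=Q_k(1+2(1-s)/K)$. For $u\ge0$, define
$$f_u(s)=\frac{1-\rho(s)/\rho(-u)}{s+u},\qquad\kappa_u=\frac{2k^2(1+u)}K.$$
The numerator vanishes at $s=-u$, so $f_u$ is a polynomial in $s$ of degree $k-1$. Its coefficients are $O(1/u)$ as $u\to\infty$.

For $s\in[K]$ we have $|\rho(s)|\le1$, while $\rho(-u)\ge1+\kappa_u$. Therefore
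$$\frac{\kappa_u}{1+\kappa_u}\le(s+u)f_u(s)\le2.$$
With $K=m$, the polynomial $q_k=(1+1/\kappa_0)f_0$ satisfies the required bounds.

Next define
$$p_{k,K}(s)=\frac{1+1/\kappa_1}{\ln2}\int_1^\infty f_u(s)\,\frac{du}u.$$
We have $\kappa_u\ge\kappa_1$ for $u\ge1$, and $\int_1^\infty\frac{du}{u(u+s)}=\frac{\ln(1+s)}s$. Hence
$$\frac{\log(1+s)}s\le p_{k,K}(s)\le2\Big(1+\frac K{4k^2}\Big)\frac{\log(1+s)}s.$$
Now apply (1). ∎

The next two proofs use the standard bound for exponential weights. Suppose $\pi_t(i)\propto\exp(\eta\sum_{t'<t}z_{t'}(i))$ on $A$ experts, with $\eta|z_t(i)|\le1$. Then $e^v\le1+v+v^2$ for $v\le1$ gives, for every expert $i$,
$$\sum_tz_t(i)-\sum_t\langle\pi_t,z_t\rangle\le\frac{\ln A}\eta+\eta\sum_t\langle\pi_t,z_t^2\rangle.\tag{14}$$

**Proof of Lemma 2:** We use the scheme of Cesa-Bianchi et al. (2006), with the $m!$ rankings as experts. With probability $\gamma=T^{-1/3}$, output a uniformly random ranking. Otherwise sample a ranking from $\pi_t$.

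In an exploration round, each monomial of degree at most $k$ is observed with a known positive probability. Importance weighting thus gives unbiased estimates $z_t(\sigma)$ of $F(\sigma,R_t)$. Their size and second moment are both $O(1/\gamma)$, with constants independent of $T$.

With $\eta$ a suitable constant times $T^{-2/3}$, inequality (14) gives regret $O(T^{2/3})$ for $F$, including the cost of exploration. Hence the rankings $\sigma_t$ that are output satisfy
$$D\,\mathbb E\sum_tG(\sigma_t,R_t)\ge\mathbb E\sum_tF(\sigma_t,R_t)\ge\max_\sigma\sum_tG(\sigma,R_t)-O(T^{2/3}).\qquad∎$$

**Proof of Lemma 3:** Fix $j$, and let $g_{t,j}$ be the score vector at position $j$ in round $t$. Set $z_t(i)=m^2Y/\gamma$ if step 4 is reached with the pair $(j,i)$, and $z_t(i)=0$ otherwise. Given the past and $\sigma_t$, this variable has mean $g_{t,j}(i)$ and second moment at most $m^2V^2/\gamma$.

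The weights $W_j$ are exponential weights for $z_t$ with $\eta=\gamma^2/(m^2V)$, and $\eta|z_t(i)|\le\gamma\le1$. Taking expectations in (14),
$$\mathbb E\sum_tg_{t,j}(i)-\mathbb E\sum_t\langle\pi_t,g_{t,j}\rangle\le V(1+m^2\ln m)\,T^{2/3}.$$

Given the past, the draw $c_j$ is independent of $\sigma_t(1),\dots,\sigma_t(j-1)$, and hence of $g_{t,j}$. So $\mathbb E\langle\pi_t,g_{t,j}\rangle=\mathbb E\,g_{t,j}(c_j)$. Either $c_j=\sigma_t(j)$, or $c_j$ is already placed and has score $0$. Scores are nonnegative, so $g_{t,j}(c_j)\le g_{t,j}(\sigma_t(j))$. Dividing by $T$ completes the proof. ∎

**Proof of Proposition 6:** Here $\sigma_t$ is the ranking that is output, and constants may depend on $m$.

The algorithm divides time into $\Theta(T^{2/3})$ periods, each with $m$ exploration rounds. These give independent unbiased estimates, with entries in $[0,1]$, of each period's average relevance vector. In the other rounds, it sorts the sum of the past estimates plus a perturbation of size $O(T^{1/3})$. Chaudhuri and Tewari (2017) prove that its expected regret for Precision@$J$, which is our $s_J$, is $O(T^{2/3})$. The tuning is the same for every $J$.

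Let $C_t=\sum_{t'<t}R_{t'}$. Multiply the vector being sorted by the period length, and let $\Delta$ be its largest coordinatewise distance from $C_t$ over all rounds that are not exploration rounds. Doob's $L^2$ inequality, applied to the estimation errors, gives $\mathbb E\Delta=O(T^{2/3})$.

Fix $i$ and $J$. Consider the last round $t$, if there is one, that is not an exploration round and has $\sigma_t^{-1}(i)\ge J$. Each of the first $J$ items $l$ in that round satisfies $C_t(i)\le C_t(l)+2\Delta$. Adding the exploration rounds, we obtain
$$\sum_tR_t(i)\,\mathbb 1(\sigma_t^{-1}(i)\ge J)\le\frac1J\max_{|S|=J}\sum_tR_t(S)+2\Delta+O(T^{2/3}).$$
Taking expectations and applying the regret bound for Precision@$J$ proves (11). The ratios for NDCG and AP follow from the proofs of Theorems 4(a) and 5.

Finally, $F=\sum_{j\le n}d_jR(\sigma(j))$ is a nonnegative combination of $s_1,\dots,s_n$, so the regret for $F$ is also $O(T^{2/3})$. Since $\mathrm{NDCG}_n\le F\le Z(n)\,\mathrm{NDCG}_n$, the ratio $1/Z(n)$ follows. ∎

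## Appendix B.

**Proof of Lemma 8:** The polynomial
$$\tilde Q(y)=Q_k\Big(\frac{1+b-2y}{1-b}\Big)$$
takes the values $\pm1$ alternately at $k+1$ points $b=y_0<\dots<y_k=1$. Let $\ell_0,\dots,\ell_k$ be the Lagrange basis for these points, and put $\mu_a=\sum_j\ell_j(a)\,\delta_{y_j}$. Interpolation is exact in degree at most $k$, which gives the moment identities.

Since $a<b$, the numbers $\ell_j(a)$ alternate in sign. Therefore
$$\|\mu_a\|=|\tilde Q(a)|\le Q_k\Big(\frac{1+b}{1-b}\Big)=\cosh\Big(2k\operatorname{artanh}\frac1{2k}\Big).$$
By convexity, $\operatorname{artanh}z\le z\ln3$ on $[0,1/2]$. The right side is thus at most $\cosh(\ln3)=5/3<2$. ∎
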